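# Direct Proofs for Norm-Bounded Weighted Ambiguity Sets in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes guard against estimation error by optimizing over a set of plausible transition probabilities. Russel, Behzadian, and Petrik choose the shape of this set using a dual-norm lower bound on the robust Bellman update, which they derive by relaxing and dualizing a convex program. We prove their bound, for every norm and radius, in one line from the definition of the dual norm. We also prove their weighted $L_1$ sampling theorem by a single union bound, which shows that the first term of their sum already suffices. A finer count justifies the halved bound used in their experiments.

## 1 Introduction

A policy computed from estimated transition probabilities may perform poorly on the real system. Robust Markov decision processes (RMDPs) address this by evaluating each action under the least favorable distribution in an *ambiguity set* [5, 8]. This set is commonly a norm ball around the estimate, and the choice of norm determines how much value is given up for robustness.

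Russel, Behzadian, and Petrik [10] quantify the loss. Their main result, Theorem 3.1, states that for any norm,

$$
\min_{p\in\Delta^S}\{p^\top z:\|p-\bar p\|\le\psi\}\;\ge\;\bar p^\top z-\min_{\lambda\in\mathbb R}\psi\|z+\lambda\mathbf 1\|_\star .
$$

The derivation they outline drops the non-negativity constraints, applies strong duality, and simplifies the dual program. A two-sided version appears in [1]. Exact dual formulas are known for $L_1$ balls [5], and for $L_p$ balls without [7] and with [2] the non-negativity constraints. These formulas give more than the inequality, but proving them requires solving the optimization problem.

Our main contribution is a proof of the general theorem with no relaxation, Lagrangian, optimality condition, or worst-case distribution. It shifts $z$ by a constant and applies the definition of the dual norm. As a second contribution, we give short proofs of the two sampling theorems stated without proof in [10], and we sharpen the first of them.

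The ingredients are classical. Shifting the value function is standard for the unweighted $L_1$ norm [6, 9], and in that case our proof is the usual one. In general, it is the easy half of the duality between a subspace and a quotient space, which also underlies ergodicity coefficients [3]. The union bound follows the proof of the unweighted $L_1$ deviation inequality [11]. We claim neither device as new. The simplification lies in showing that they suffice for the theorems of [10] at full strength.

## 2 Framework

Consider an MDP with states $1,\dots,S$, rewards $r_{s,a}$, and discount factor $\gamma$, and let $\Delta^S$ be the probability simplex. With a separate ambiguity set $\mathcal P_{s,a}$ for each state and action, the robust value function solves

$$
v(s)=\max_a\Big(r_{s,a}+\gamma\min_{p\in\mathcal P_{s,a}}p^\top v\Big).
$$

All results below concern one state and one action, so we omit these subscripts. Given a nominal distribution $\bar p\in\Delta^S$, a radius $\psi\ge0$, a norm $\|\cdot\|$, and a value estimate $z\in\mathbb R^S$, the inner problem is

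$$
q(z)=\min_{p\in\Delta^S}\{p^\top z:\|p-\bar p\|\le\psi\}.
$$

The dual norm is $\|y\|_\star=\sup\{x^\top y:\|x\|\le1\}$. By scaling, $x^\top y\le\psi\|y\|_\star$ whenever $\|x\|\le\psi$. For positive weights $w$, write

$$
\|x\|_{1,w}=\sum_i w_i|x_i|,\qquad \|x\|_{\infty,w}=\max_i w_i|x_i|,
$$

and let $1/w$ be the vector of reciprocal weights.

**Research Objective.** We seek direct proofs of a lower bound on $q(z)$, which guides the shape of the ambiguity set, and of tail bounds on the estimation error, which determine its size. Theorems and corollaries carry the same numbers as in [10]. No result of that paper is assumed.

## 3 Value-Function Bounds for Ambiguity Sets

This section proves the main theorem and specializes it to weighted norms. The proof uses one property of the simplex: any two distributions have the same total mass, so the difference of their expectations is unchanged when a constant is added to $z$.

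**Theorem 3.1.** *For every norm, every $\bar p\in\Delta^S$, every $\psi\ge0$, and every $z\in\mathbb R^S$,*

$$
q(z)\ge\bar p^\top z-\min_{\lambda\in\mathbb R}\psi\|z+\lambda\mathbf 1\|_\star .
$$

*Proof.* Let $p$ be feasible and let $\lambda\in\mathbb R$. Since $(\bar p-p)^\top\mathbf 1=0$ and $\|\bar p-p\|\le\psi$,

$$
\bar p^\top z-p^\top z=(\bar p-p)^\top(z+\lambda\mathbf 1)\le\psi\|z+\lambda\mathbf 1\|_\star. \tag{1}
$$

Maximize the left side over $p$ and minimize the right side over $\lambda$. ∎

The minimum over $\lambda$ exists because $\|z+\lambda\mathbf 1\|_\star$ is continuous and tends to infinity with $|\lambda|$. Applied to two feasible points, whose distance is at most $2\psi$, the same line gives the span bound of [1, Section 4].

For weighted norms, we use

$$
x^\top y\le\sum_i\big(w_i|x_i|\big)\big(|y_i|/w_i\big). \tag{2}
$$

Replacing either factor by its maximum yields one of the two corollaries of [10].

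**Corollary 3.1 (Weighted $L_1$ Ambiguity Set).** *If $q$ is defined by $\|\cdot\|_{1,w}$, then for every $\lambda$,*

$$
q(z)\ge\bar p^\top z-\psi\|z-\lambda\mathbf 1\|_{\infty,1/w}.
$$

*For $w=\mathbf 1$, the choice $\lambda=(\max_i z_i+\min_i z_i)/2$ is optimal, and the subtracted term is then $\frac\psi2(\max_i z_i-\min_i z_i)$.*

*Proof.* By (2), $\|y\|_\star\le\|y\|_{\infty,1/w}$, so Theorem 3.1 gives the inequality. An interval $[\lambda-t,\lambda+t]$ containing every $z_i$ has $2t\ge\max_i z_i-\min_i z_i$, and the stated center achieves equality. ∎

**Corollary 3.2 (Weighted $L_\infty$ Ambiguity Set).** *If $q$ is defined by $\|\cdot\|_{\infty,w}$, then for every $\lambda$,*

$$
q(z)\ge\bar p^\top z-\psi\|z-\lambda\mathbf 1\|_{1,1/w}.
$$

*For $w=\mathbf 1$, any median of $z$ is an optimal $\lambda$.*

*Proof.* By (2), $\|y\|_\star\le\|y\|_{1,1/w}$, so Theorem 3.1 again gives the inequality. Now sort $z$. For each $i$,

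$$
|z_i-\lambda|+|z_{S+1-i}-\lambda|\ge|z_i-z_{S+1-i}|.
$$

A median lies between the members of every pair, so it achieves equality for all $i$ at once. Summing over $i$ shows that it minimizes $\|z-\lambda\mathbf 1\|_1$. ∎

### 3.1 Choosing Norm Weights

The optimal weights of [10] can also be found without multipliers. Fix $\lambda$, put $b_i=|z_i-\lambda|$, and impose the normalization $\sum_i w_i^2=1$. Suppose first that every $b_i$ is positive.

For a weighted $L_1$ set, we minimize $t=\max_i b_i/w_i$. Squaring and summing the inequalities $b_i\le tw_i$ gives

$$
t\ge\Big(\sum_i b_i^2\Big)^{1/2},\qquad\text{with equality when } w_i\propto b_i .
$$

For a weighted $L_\infty$ set, we minimize $t=\sum_i b_i/w_i$. Hölder's inequality gives

$$
\sum_i b_i^{2/3}=\sum_i(b_i/w_i)^{2/3}(w_i^2)^{1/3}\le t^{2/3},\qquad\text{with equality when } w_i\propto b_i^{1/3}.
$$

If some but not all $b_i$ vanish, the same values are infima, approached as the corresponding weights tend to zero. If all vanish, every $w$ is optimal.

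## 4 Sampling Bounds for Ambiguity Sets

This section treats the radius. Let $\bar p$ be the empirical distribution of $n$ independent samples from $p^\star\in\Delta^S$. The weights and the radius $\psi>0$ are fixed before sampling. We assume $S\ge2$, since otherwise $\bar p=p^\star$.

The only tool is Hoeffding's inequality [4]. If the entries of a fixed vector $u$ lie in an interval of length $R>0$, then

$$
\mathbb P\big[u^\top(\bar p-p^\star)\ge\psi\big]\le\exp(-2n\psi^2/R^2). \tag{3}
$$

For completeness, here is its standard proof. Let $X\sim p^\star$, $Y=u_X-u^\top p^\star$, and $\varphi(t)=\log\mathbb E e^{tY}$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''(t)$ is the variance of $Y$ under the law reweighted by $e^{tY}$. This variance is at most the mean squared distance to the midpoint of the range of $Y$, hence at most $R^2/4$. Thus $\varphi(t)\le t^2R^2/8$. Markov's inequality bounds the probability by $\exp(-nt\psi+nt^2R^2/8)$ for $t>0$, and $t=4\psi/R^2$ gives (3).

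**Theorem 4.1 (weighted $L_1$ error bound).** *If $w_1\ge\dots\ge w_S>0$, then*

$$
\mathbb P\big[\|\bar p-p^\star\|_{1,w}\ge\psi\big]\;\le\;2^S\exp\Big(-\frac{n\psi^2}{2w_1^2}\Big)\;\le\;2\sum_{i=1}^{S-1}2^{S-i}\exp\Big(-\frac{n\psi^2}{2w_i^2}\Big).
$$

*Proof.* The norm $\|x\|_{1,w}$ is the maximum of $u^\top x$ over the $2^S$ vectors $u=(\pm w_1,\dots,\pm w_S)$. Their entries lie in $[-w_1,w_1]$, so (3) and a union bound give the first inequality. The middle expression is the $i=1$ term on the right. ∎

The right-hand expression is the bound stated in [10]. The proof shows that its terms with $i\ge2$ are unnecessary.

**Theorem 4.2 (weighted $L_\infty$ error bound).** *For all positive weights,*

$$
\mathbb P\big[\|\bar p-p^\star\|_{\infty,w}\ge\psi\big]\le2\sum_{i=1}^S\exp\Big(-\frac{2n\psi^2}{w_i^2}\Big).
$$

*Proof.* The norm $\|x\|_{\infty,w}$ is the maximum of $u^\top x$ over $u=\pm w_ie_i$, where $e_i$ is the $i$-th unit vector. Apply (3) to each with $R=w_i$ and sum. ∎

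### 4.1 Sharper Weighted Confidence Regions

The experiments of [10] improve the weighted $L_1$ bound by a factor of two, without proof, so that it agrees with the unweighted bound $(2^S-2)e^{-n\psi^2/2}$ of [11]. We read this as deleting the leading factor $2$, and we show that the deletion is valid. Nothing above depends on this subsection.

Define the increasing function $f(t)=\exp(-n\psi^2/(2t^2))$ for $t>0$, and put

$$
B=\sum_{j=2}^S2^{S-j+1}f\Big(\frac{w_1+w_j}2\Big),\qquad H=\sum_{i=1}^{S-1}2^{S-i}f(w_i).
$$

Thus $H$ is half the bound of [10].

**Proposition 4.3.** *If $w_1\ge\dots\ge w_S>0$, then*

$$
\mathbb P\big[\|\bar p-p^\star\|_{1,w}\ge\psi\big]\le\min\{1,B\}\le H .
$$

*Proof.* A nonzero vector $\bar p-p^\star$ has entries of both signs, so the union bound in Theorem 4.1 needs only the non-constant sign patterns. Exactly $2^{S-j+1}$ patterns first change sign at index $j$. For each of them, the entries of $u$ lie in $[-w_j,w_1]$ or in $[-w_1,w_j]$. Applying (3) with $R=w_1+w_j$ proves the first inequality.

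For the second, assume $H<1$ and write $F=f(w_1)$. We show that $B\le H$.

Suppose that $F\le e^{-3/2}$. With $c=n\psi^2/2$,

$$
f''(t)=2ct^{-4}\,(2c/t^2-3)\,f(t)\ge0\qquad\text{for }0<t\le w_1 .
$$

Convexity then gives

$$
B\le\sum_{j=2}^S2^{S-j}\big(F+f(w_j)\big)=H-F+f(w_S)\le H .
$$

Suppose instead that $F>e^{-3/2}$. Since $2^{S-1}F\le H<1$, we have $S\le3$. If $S=2$, then $B\le2F=H$.

If $S=3$, then $F<1/4$, and we use the identity $f(\theta w_1)=F^{1/\theta^2}$. We must have $w_2\le\frac34w_1$, since otherwise

$$
H=4F+2f(w_2)>4e^{-3/2}+2e^{-8/3}>1.03 .
$$

Both arguments of $f$ in $B$ are therefore at most $\frac78w_1$, and

$$
B\le6F^{64/49}<6\cdot4^{-15/49}F<4F\le H .\qquad∎
$$

## 5 Conclusion

The dual-norm bound of Russel, Behzadian, and Petrik follows from the single line (1), for every norm and radius. Their weight formulas follow from elementary inequalities, and each of their sampling theorems follows from one union bound. Tracking the first sign change in the $L_1$ union bound also proves the stronger estimate used in their experiments.
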